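\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dprod}[2]{\langle #1, #2 \rangle}

\title{A short proof of the reconstruction error bound\\ for a rolling-shutter compressed sensing system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Point-source transient events (PSTEs), brief flashes covering only a few pixels, can be recovered from a rolling shutter readout by minimizing the $\ell^1$ norm of the differences between frames. Qiu et al.\ bounded the average error of this method over $T$ frames when every sensing matrix has restricted isometry constant $\delta_{2k} < (4T)^{-1}$. We give a short, self-contained proof of their theorem. The proof follows one scalar, the largest Euclidean norm of the error on $k$ pixels of a frame, and applies one elementary inequality twice. It needs no decomposition into sorted blocks and imports no compressed sensing lemma. Under the same hypotheses, it also bounds every frame individually, gives absolute constants, and improves both error terms by a factor of $\sqrt{T}$.
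\end{abstract}

\section{Introduction}
Point-source transient events (PSTEs) can begin and end between two frames of an ordinary camera. A rolling shutter, however, reads individual lines far more often than it completes a frame. If a diffuser spreads each point source across the sensor, these lines carry enough information for compressed sensing (CS) to recover a fast movie \cite{Antipa,Weinberg}. Qiu et al.\ \cite{Qiu} developed such a method for PSTEs, based on penalizing the changes between frames. Their main theorem \cite[Section 4.2]{Qiu} shows that the average reconstruction error is small when the noise is small and the signal is concentrated on a fixed small set of pixels.

Their proof, the only earlier one we know of, adapts the standard analysis of $\ell^1$ minimization \cite{CRT,CandesRIP}. It splits the error in every frame into two parts, quotes a CS lemma for each part, and estimates the two resulting sums over time separately. We instead bound the inner product of an error frame with an arbitrary test vector. One test vector controls the constant in this bound, and a second turns it into the error estimate.

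In this paper, we use this argument to prove the full theorem in a somewhat stronger form. Section \ref{sec:System} recalls the measurement model and the reconstruction problem. Section \ref{sec:Theory} states the result and relates the proof to earlier work. Section \ref{sec:Practical} gives two examples showing the limits of the bound. Appendix \ref{app:Theory} contains the entire proof.

\section{Imaging System and Algorithm Overview}\label{sec:System}
A movie $x \in \R^{P \times T}$ consists of frames $x^{(0)}, \dots, x^{(T-1)} \in \R^P$. The unknown movie $x^*$ is observed through
\begin{equation}\label{eqn:Model}
    y^{(t)} = A^{(t)} x^{*(t)} + z^{(t)}, \qquad \| z^{(t)} \|_2 \leq \epsilon, \qquad t = 0, \dots, T-1.
\end{equation}
In a rolling shutter system, $A^{(t)} \in \R^{M \times P}$ convolves a frame with the point spread function of the diffuser and keeps the lines read at time $t$. As in \cite{Qiu}, the error bound does not depend on this structure.

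Write $\nabla_t x$ for the sequence of $T-1$ differences $x^{(t)} - x^{(t-1)}$, and define a norm on movies by
\[
V(x) \equiv \| x^{(0)} \|_1 + \| \nabla_t x \|_1 = \| x^{(0)} \|_1 + \sum_{t=1}^{T-1} \| x^{(t)} - x^{(t-1)} \|_1 .
\]
The reconstruction $\hat{x}$ is any solution of
\begin{equation}\label{eqn:Program}
    \text{minimize } V(x) \quad \text{subject to} \quad \| A^{(t)} x^{(t)} - y^{(t)} \|_2 \leq \epsilon \ \text{ for all } t.
\end{equation}
For a set of pixels $I$, we obtain $x_I$ by setting the pixels outside $I$ to zero in every frame. (This is written $x_{\bar{I}}$ in \cite{Qiu}.) Since $V$ is a sum over pixels, $V(x) = V(x_I) + V(x_{I^c})$.

\section{Theoretical Characterization}\label{sec:Theory}
In this section, we fix the remaining notation and state the error bound. Let $k \geq 1$ be an integer. The matrices $A^{(t)}$ uniformly satisfy the Restricted Isometry Property (RIP) \cite{CandesTao} with constant $\delta_{2k}$ if
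\[
(1 - \delta_{2k}) \| v \|_2^2 \leq \| A^{(t)} v \|_2^2 \leq (1 + \delta_{2k}) \| v \|_2^2
\]
for every $t$ and every $v$ with at most $2k$ non-zero entries. Equivalently, every principal submatrix of the symmetric matrix $\Id - A^{(t)\top} A^{(t)}$ with at most $2k$ rows has spectral norm at most $\delta_{2k}$.

The $k$-sparse approximation $[v]_k$ of $v \in \R^P$ keeps $k$ entries of largest magnitude and sets the others to zero. Thus $\| v_S \|_2 \leq \| [v]_k \|_2$ whenever $|S| \leq k$. We put $\sigma_k(v) \equiv \| v - [v]_k \|_1$, and extend $\sigma_k$ to a sequence of frames by summing over the frames.

\subsection{Reconstruction Error Bounds}
Classical CS guarantees measure the error against the distance from the signal to a sparse vector \cite{CRT,CandesRIP}, and guarantees for total variation minimization do the same with the gradient of the signal \cite{NeedellWard}. For problem \eqref{eqn:Program}, the relevant quantity is the value of $V$ outside a fixed set of pixels. Bounds \eqref{bnd:Support} and \eqref{bnd:Sparse} below are the theorem of Qiu et al.\ \cite{Qiu}, with explicit constants.

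\begin{theorem}\label{thm:Main}
Assume the model \eqref{eqn:Model}, with sensing matrices that uniformly satisfy the RIP with $\delta_{2k} < (4T)^{-1}$. Then every solution $\hat{x}$ of \eqref{eqn:Program} and every set $I$ of at most $k$ pixels satisfy
\begin{equation}\label{bnd:Frame}
    \max_t \| x^{*(t)} - \hat{x}^{(t)} \|_2 \leq 5 \, \frac{V(x^*_{I^c})}{\sqrt{kT}} + 16 \sqrt{T} \, \epsilon .
\end{equation}
In particular, with $C = 5$ and $C' = 16$,
\begin{equation}\label{bnd:Support}
    \frac{1}{T} \sum_{t=0}^{T-1} \| x^{*(t)} - \hat{x}^{(t)} \|_2 \leq C \, \frac{\| x^{*(0)}_{I^c} \|_1 + \| \nabla_t x^*_{I^c} \|_1}{\sqrt{k}} + C' T \epsilon .
\end{equation}
When $x^{*(0)}$ and the frames of $\nabla_t x^*$ have $k$-sparse approximations with a common support, it follows that
\begin{equation}\label{bnd:Sparse}
    \frac{1}{T} \sum_{t=0}^{T-1} \| x^{*(t)} - \hat{x}^{(t)} \|_2 \leq C \, \frac{\sigma_k(x^{*(0)}) + \sigma_k(\nabla_t x^*)}{\sqrt{k}} + C' T \epsilon .
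\end{equation}
\end{theorem}

Note that $C$ and $C'$ are absolute. The constants produced by the proof in \cite[Appendix B]{Qiu} contain the factor $(1 - 4T\delta_{2k})^{-1}$, which is unbounded over the permitted range of $\delta_{2k}$.

\subsection{Comparison to Earlier Proofs}
Let $h = \hat{x} - x^*$. The proof in \cite{Qiu} chooses, in each frame, the set $J(t)$ of the $k$ largest errors outside $I$. It bounds the error on $I \cup J(t)$ and on its complement by Lemmas 1.3 and A.4 of \cite{EldarKutyniok}, which rest on cutting a vector into sorted blocks of size $k$. Each estimate is then summed over time and passed through a discrete Poincar\'e inequality and the cone condition, and the results are recombined. One could instead quote the theorem that the RIP implies the robust null space property \cite[Chapter 6]{FoucartRauhut}, but the block argument would then sit inside that citation.

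Our proof keeps the cone condition of \cite{Qiu}, which is modeled on the one in \cite{CRT}, and their observation that a frame is a telescoping sum of differences. The auxiliary sets, the two quoted lemmas and the two sums over time are replaced by the single inequality
\[
\dprod{w}{h^{(t)}} \leq L \, \| [w]_k \|_2 \qquad \text{for all } w \in \R^P \text{ and all } t.
\]
The RIP is needed only to bound the number $L$, and it is applied to just one frame.

The elementary ingredients have precedents. Lemma \ref{lem:Pairing} controls a test vector in $\ell^2$ on $k$ exceptional entries and in $\ell^\infty$ elsewhere. This idea appears in Cand\`es and Tao \cite[Lemma 2.1]{CandesTao}, and our lemma is a close variant of a norm comparison of Argyriou, Foygel and Srebro \cite[Proposition 3.1]{AFS}. Pairing the measured error with the measurement of its large entries goes back at least to Cand\`es \cite{CandesRIP}. The estimate for $(\Id - A^\top A) u$ with $u$ sparse is standard in the analysis of hard thresholding \cite[Chapter 6]{FoucartRauhut}. Our contribution is to combine these ideas into a direct proof of Theorem \ref{thm:Main}. None of the cited results is assumed.

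\section{Practical Considerations}\label{sec:Practical}
The hypothesis $\delta_{2k} < (4T)^{-1}$ becomes more demanding as the movie gets longer, so one may ask whether the dependence on $T$ is an artifact of the analysis. The following examples, which are not needed for the proof, address this for general sensing matrices.

Fix a set $I$ of $k$ pixels, and let $g^{(t)}$ equal $(-1)^t$ on $I$ and $1$ elsewhere. Take $\epsilon = 0$, and let $A^{(t)}$ be the orthogonal projection with kernel spanned by $g^{(t)}$. Then $\| A^{(t)} v \|_2^2 = \| v \|_2^2 - \dprod{g^{(t)}}{v}^2 / P$, so the RIP holds with $\delta_{2k} = 2k/P$ by Cauchy--Schwarz.

First, let $T \geq 2$ and $P = 2kT$, so that $\delta_{2k} = 1/T$. The movies $x^* = g_I$ and $-g_{I^c}$ have the same measurements and the same objective value $(2T-1)k$. Hence some minimizer differs from $x^*$, although $V(x^*_{I^c}) = 0$. The RIP threshold in Theorem \ref{thm:Main} is therefore optimal to within a factor of four.

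Second, let $P = 9kT$, so that the theorem applies. For $x^* = g$ all measurements vanish and $\hat{x} = 0$. Every frame has error $3\sqrt{kT}$, while $V(x^*_{I^c}) < 9kT$. The constant $5$ in \eqref{bnd:Frame} therefore cannot be lowered to $1/3$, and the first term has the correct order in $k$ and $T$. We make no optimality claim for the noise term.

\section{Conclusion}
We have derived the reconstruction error bound of Qiu et al.\ from the triangle inequality, Cauchy--Schwarz and the definition of the RIP. The same argument controls every frame, with absolute constants and a gain of $\sqrt{T}$ (Theorem \ref{thm:Main}). By the first example of Section \ref{sec:Practical}, removing $T$ from the RIP hypothesis would require further assumptions on the signal or the sensing matrices.

\appendix

\section{Theoretical Supplement}\label{app:Theory}

\subsection{Proof of Theorem \ref{thm:Main}}

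\begin{lemma}\label{lem:Pairing}
For all $v, w \in \R^P$,
\[
\dprod{w}{v} \leq \| [w]_k \|_2 \Big( \| [v]_k \|_2 + \frac{\| v \|_1}{\sqrt{k}} \Big).
\]
\end{lemma}
\begin{proof}
The $k$ entries of $w$ of largest magnitude contribute at most $\| [w]_k \|_2 \| [v]_k \|_2$, by Cauchy--Schwarz. Every other entry of $w$ has magnitude at most $\| [w]_k \|_2 / \sqrt{k}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Main}]
Let $h = \hat{x} - x^*$, and set
\[
\sigma = V(x^*_{I^c}), \qquad \mu = \max_t \| [h^{(t)}]_k \|_2, \qquad L = 3T\mu + \frac{2\sigma}{\sqrt{k}} .
\]
Since $x^*$ is feasible, $V(\hat{x}) \leq V(x^*) = V(x^*_I) + \sigma$. This gives the cone condition:
\[
V(h_{I^c}) \leq V(\hat{x}_{I^c}) + \sigma \leq V(x^*_I) - V(\hat{x}_I) + 2\sigma \leq V(h_I) + 2\sigma .
\]
Every frame of $h_I$ has $\ell^1$ norm at most $\sqrt{k}\,\mu$, so $V(h_I) \leq (2T-1)\sqrt{k}\,\mu$. Every frame of $h_{I^c}$ has $\ell^1$ norm at most $V(h_{I^c})$, by telescoping. Hence $\| h^{(t)} \|_1 \leq 2T\sqrt{k}\,\mu + 2\sigma$. As $2T + 1 \leq 3T$, Lemma \ref{lem:Pairing} yields
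\begin{equation}\label{eqn:Test}
    \dprod{w}{h^{(t)}} \leq L \, \| [w]_k \|_2 \qquad \text{for all } w \in \R^P \text{ and all } t.
\end{equation}

We first use \eqref{eqn:Test} to bound $L$. Choose a time $s$ at which the maximum $\mu$ is attained, and put
\[
A = A^{(s)}, \qquad u = [h^{(s)}]_k, \qquad w = (\Id - A^\top A) u .
\]
The supports of $u$ and $[w]_k$ together contain at most $2k$ pixels. The RIP, applied to the principal submatrix on these pixels, gives $\| [w]_k \|_2 \leq \delta_{2k} \| u \|_2 \leq \mu/(4T)$. We also have $\| Au \|_2 \leq \sqrt{5/4}\,\mu$ by the RIP, and $\| A h^{(s)} \|_2 \leq 2\epsilon$ because $\hat{x}$ and $x^*$ are both feasible. Therefore
\[
\mu^2 = \dprod{u}{h^{(s)}} = \dprod{Au}{Ah^{(s)}} + \dprod{w}{h^{(s)}} \leq \mu \Big( \sqrt{5}\,\epsilon + \frac{L}{4T} \Big).
\]
Thus $\mu \leq \sqrt{5}\,\epsilon + L/(4T)$, trivially so if $\mu = 0$. Substituting this into the definition of $L$ and subtracting $3L/4$ from both sides, we get
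\[
L \leq \frac{8\sigma}{\sqrt{k}} + 12\sqrt{5}\, T \epsilon .
\]

Now take $w = h^{(t)}$ in \eqref{eqn:Test}. For every $t$, this gives $\| h^{(t)} \|_2^2 \leq L\mu \leq L^2/(3T)$, and so
\[
\| h^{(t)} \|_2 \leq \frac{L}{\sqrt{3T}} \leq \frac{8}{\sqrt{3}} \, \frac{\sigma}{\sqrt{kT}} + 4\sqrt{15}\, \sqrt{T}\, \epsilon .
\]
Since $8/\sqrt{3} < 5$ and $4\sqrt{15} < 16$, this proves \eqref{bnd:Frame}. Averaging over $t$ and using $T \geq 1$ gives \eqref{bnd:Support}. Taking $I$ to be the common support makes $\sigma = \sigma_k(x^{*(0)}) + \sigma_k(\nabla_t x^*)$, which gives \eqref{bnd:Sparse}.
\end{proof}

\end{document}
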